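# Learning a Subspace from Stateless Clients: The Exact Threshold for Global Convergence of GROUSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** GROUSE estimates a $d$-dimensional subspace of $\mathbb R^n$ from a stream of vectors, each observed once through $m\ll n$ linear measurements. Its analysis for undersampled data has been local or limited to one step, leaving global convergence open. We settle this question for Gaussian measurements and isotropic data in high dimension. We treat each vector as a stateless client in a partially personalized problem, so that all client updates share a zero. Let $\gamma$ be the stepsize relative to the standard greedy step. For fixed $m>d$, the expected recovery time from a random start is polynomial in $n$ **if and only if $\gamma\le 2-4/d$**, and exponential otherwise. In particular, greedy GROUSE takes exponential time in ranks one to three and polynomial time from rank four on. Strictly below the threshold, we prove convergence from every initialization in a number of steps nearly linear in $n$, even when $m=d+1$.

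## 1 Introduction

Low-dimensional subspaces are basic models in signal processing and representation learning. Often the data arrive one vector at a time and cannot be stored. If the vectors $v_t\in\mathbb R^n$ are fully observed, the task is

$$\text{find } U\in\mathbb R^{n\times d}\ \text{ s.t. }\ v_t\in\operatorname{span}U\ \text{ for all }t.\qquad(\text{Full data})$$

In many applications we see only $x_t=\mathbf A_tv_t$, where $\mathbf A_t$ has $m\ll n$ rows. No vector can then be reconstructed on its own, and the task becomes

$$\text{find } U,w_0,w_1,\dots\ \text{ s.t. }\ \mathbf A_tUw_t=x_t\ \text{ for all }t.\qquad(\text{Undersampled data})$$

GROUSE [2] is a standard one-pass method for the second task. Zhang and Balzano [5] studied it with a greedy stepsize, and their experiments suggest global convergence in about $\frac nm(d^2\log n+d\log\frac1\varepsilon)$ steps. They left a global guarantee for undersampled data open.

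### 1.1 Motivation and formulation

Our starting point is an idea of Mishchenko, Islamov, Gorbunov and Horváth [1]. They split a model into shared and private parameters and let each client minimize out its private part. If one shared parameter suits everybody, the resulting operators have a common zero. Cocoercivity then bounds the size of each update by the progress it makes, so a constant stepsize works however much the clients differ.

Here client $t$ has loss $f_t(U,w)=\frac12\|\mathbf A_tUw-x_t\|^2$, with $U$ shared and $w$ private. Minimizing out $w$ gives

$$w=(\mathbf A_tU)^\dagger x_t,\qquad r=\mathbf A_t^\top(x_t-\mathbf A_tUw),\qquad F_t(U)=\nabla_1f_t(U,w)=-rw^\top .$$

GROUSE takes a normalized step along $-F_t(U)$ and discards $w$. It is thus a version of the stateless method of [1]. However, the problem is nonconvex and $F_t$ is not cocoercive, so the theorems of [1] do not apply.

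### 1.2 Our objective

We want to know which stepsizes give global convergence when:

1. each client is seen once;
2. a client may hold as few as $d+1$ measurements;
3. there is no warm start and no stepsize schedule.

Part of the structure used in [1] survives.

**Proposition 1.** *We always have $U^\top r=0$ and $\|r\|^2\le\|\mathbf A_t\|^2\langle r,v_t\rangle$. In particular, $F_t(U)=0$ whenever $v_t\in\operatorname{span}U$.*

*Proof.* The residual $\tilde r=x_t-\mathbf A_tUw$ is orthogonal to the range of $\mathbf A_tU$. Hence $U^\top r=0$ and $\langle r,v_t\rangle=\langle\tilde r,x_t\rangle=\|\tilde r\|^2$. ∎

Our main step, Lemma 5, is an averaged cocoercivity inequality that is valid at every subspace.

### 1.3 Why the rank matters

Far from the solution, the fitted $w$ is mostly isotropic noise. The progress of a step depends on how the mean of $w/\|w\|^2$ responds to a small signal, while its cost depends on the mean of $1/\|w\|^2$. In $\mathbb R^d$, the divergence of $w/\|w\|^2$ is $(d-2)/\|w\|^2$. This multiplies the familiar stepsize limit $2$ by $(d-2)/d$. The same identity underlies the James–Stein estimator [12].

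### 1.4 Related work

**Analysis of GROUSE.** Balzano and Wright [3] proved a local expected linear rate for missing entries. Global convergence with full data is studied in [4], and [6] relates GROUSE to Oja's method. The closest work is [5], whose Gaussian measurement model and greedy step we use. For undersampled data it gives one-step estimates, which deteriorate far from the solution. Wang, Eldar and Lu [7] derived high-dimensional limits over finite time horizons. To our knowledge, neither global convergence nor exponential trapping was known for the greedy method with undersampled data.

**Other methods.** Alternating schemes learn a shared linear representation from a sufficiently good start, usually a spectral one [8, 9]. Oja's method converges globally with suitably small steps [10]. Our potential is a regularized form of the sum of squared tangents used in that literature.

**Tools.** Eliminating linear parameters goes back to variable projection [11]. We use Gaussian identities from shrinkage estimation [13] and the exponential drift method of Hajek [14]. That stepsize can change the stability of an uninformative state is known for high-dimensional SGD [15].

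## 2 Theory

**Notation.** The matrices $U,U^*\in\mathbb R^{n\times d}$ have orthonormal columns, and $U^*$ spans the unknown subspace. We put $k=m-d\ge1$ and

$$\gamma^*=2-\frac4d .$$

**Definition 1.** The error and the recovery time are

$$\operatorname{err}(U)=d-\|U^{*\top}U\|_F^2,\qquad \tau_\varepsilon=\min\{t:\operatorname{err}(U_t)\le\varepsilon\}.$$

**Assumption 1.** The entries of $\mathbf A_t\in\mathbb R^{m\times n}$ are $N(0,1/n)$, and $v_t=U^*\sigma_t$ with $\sigma_t\sim N(0,I_d)$. All these variables are independent of each other and of $U_0$.

The update below is invariant under rescaling $v_t$. So any spherically symmetric law of $\sigma_t$ without an atom at zero gives the same process.

**Example 1.** Assumption 1 describes noiseless multi-task regression with Gaussian features. Each client has $m$ examples, $U^*$ is the shared representation, and $\sigma_t$ is the client's private head.

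### 2.1 The algorithm and its global convergence

> **Algorithm 1: GROUSE with relative stepsize $\gamma>0$**
>
> For $t=0,1,2,\dots$
> 1. Compute $w=(\mathbf A_tU_t)^\dagger x_t$ and $r=\mathbf A_t^\top(x_t-\mathbf A_tU_tw)$.
> 2. Let $U_{t+1}$ be an orthonormal basis of the span of $U_t+\gamma\,rw^\top/\|w\|^2$.

Equivalently, $U_tw$ is rotated toward $r$ by the angle $\arctan(\gamma\|r\|/\|w\|)$. The greedy step of [5] is $\gamma=1$. The remaining proofs are in the appendix.

**Theorem 1.** *For every $\kappa\in(0,1)$ there is $C_\kappa$ with the following property. Let Assumption 1 hold, $d\ge3$, $\kappa\le\gamma\le(1-\kappa)\gamma^*$ and $n\ge C_\kappa m^2d$. From every $U_0$, we have $\operatorname{err}(U_t)\to0$ almost surely. Moreover, for $\varepsilon\in(0,1)$, with probability at least $0.9$ we have $\operatorname{err}(U_t)\le\varepsilon$ for all*

$$t\ \ge\ C_\kappa\,\frac{nd}{k}\Big(md+\frac mk\log n+\log\frac2\varepsilon\Big).$$

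Taking $\kappa=1/6$ covers the greedy step in every rank $d\ge5$. For $m\ge2d$ the bound is $O\big(nd^2+\frac{nd}{m}\log\frac n\varepsilon\big)$. The factor $nd/k$ agrees with a parameter count: there are $d(n-d)$ unknowns, and each client contributes $k$ equations after fitting its private variables.

### 2.2 At and above the threshold

In the next two theorems, Assumption 1 holds, $m,d,\gamma$ are fixed, and $n$ is sufficiently large. Constants may depend on the fixed parameters.

**Theorem 2.** *If $d\ge3$ and $\gamma=\gamma^*$, then from every $U_0$ and for every $\varepsilon\in(0,1)$,*

$$\mathbb E\,\tau_\varepsilon\le C\,n^{3d/2+2}\,\varepsilon^{-1}\log n .$$

**Theorem 3.** *Let $d\ge1$, $\gamma>\max\{0,\gamma^*\}$, and let $U_0$ be uniformly random. For every fixed $x_0>0$ there is $c>0$ such that*

$$\mathbb P\Big(\max_{t\le e^{cn}}\|U^{*\top}U_t\|_F^2>x_0\Big)\le e^{-cn}.$$

Above the threshold, the method therefore learns no direction of the subspace for exponentially many steps.

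### 2.3 How to choose the stepsize

The three theorems give a complete classification.

**Corollary 1.** *Let Assumption 1 hold, and fix $m>d$, $\gamma>0$ and $\varepsilon\in(0,1)$. From a uniformly random start, $\mathbb E\,\tau_\varepsilon$ is polynomially bounded in $n$ if and only if $\gamma\le2-4/d$.*

This has three consequences.

1. The heuristic iteration count for the greedy step is false in ranks one, two and three.
2. The choice $\gamma=1/2$ satisfies Theorem 1 for every $d\ge3$.
3. In ranks one and two, no fixed multiple of the greedy step works.

## 3 Conclusion

Viewing GROUSE as a method for stateless clients with a common zero led to an averaged cocoercivity inequality, whose constant gives the exact threshold for global convergence in polynomial time.

Our results concern noiseless isotropic data, Gaussian measurements and high dimension. We do not treat missing entries, or $m$ larger than a constant times $\sqrt{n/d}$. We also do not claim that the term $md$ in Theorem 1 or the exponent in Theorem 2 is tight.

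## A Deferred proofs: the law of one step

In Appendices A and B, $c$ and $C$ denote positive absolute constants. A superscript $+$ denotes the value after one step. We assume $\operatorname{err}(U)>0$, since otherwise the subspace does not move.

The process of subspaces does not depend on the choice of bases. We therefore use principal vectors:

$$u_i^*=c_iu_i+s_ie_i,\qquad c_i,s_i\ge0,\qquad q_i=c_i^2=1-s_i^2,$$

where $e_1,\dots,e_d$ are orthonormal in $U^\perp$. Then $\operatorname{err}(U)=\sum s_i^2$. For $v=U^*\sigma$, put

$$p_i=c_i\sigma_i,\quad \zeta_i=s_i\sigma_i,\quad v_\perp=\sum\zeta_ie_i,\quad \rho=\|v_\perp\|,\quad \xi=\|p\|^2/\rho^2 .$$

Thus $v=Up+v_\perp$ and $\|\sigma\|^2=\|p\|^2+\rho^2$. In A.1 and A.2 we condition on $\sigma$.

### A.1 One client

**Lemma 1.** *The vectors $w$ and $r$ are independent, with the following laws.*

- *For $X\sim\chi^2_{k+1}$, we may take $w\mid X\sim N(p,\rho^2I/X)$.*
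- *The vector $r$ has the law of $\Gamma^\top\Gamma v_\perp$, where $\Gamma:U^\perp\to\mathbb R^k$ has independent $N(0,1/n)$ entries.*

*Proof.* Let $G=\mathbf AU$, let $\Pi$ project onto its range, and let $\mathbf B$ be the restriction of $\mathbf A$ to $U^\perp$. Then

$$w=p+G^\dagger\Pi\mathbf Bv_\perp,\qquad r=\mathbf B^\top(I-\Pi)\mathbf Bv_\perp .$$

Given $G$, the matrices $\Pi\mathbf B$ and $(I-\Pi)\mathbf B$ are independent, and $r$ has the stated law, which does not depend on $G$. This proves independence.

For a unit vector $x$, the variable $\langle w-p,x\rangle$ is conditionally centered Gaussian with variance $\rho^2x^\top(nG^\top G)^{-1}x$. The reciprocal of this quadratic form is $\chi^2_{m-d+1}$. One-dimensional marginals determine the law of $w$. ∎

Conditioning on $\Gamma v_\perp$ gives the representation

$$r=\frac{\rho\sqrt Y}{n}\,\tilde z,\qquad \tilde z=\sqrt Y\,\frac{v_\perp}{\rho}+z, \tag{1}$$

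where $Y\sim\chi^2_k$ and $z$ is an independent standard Gaussian vector orthogonal to $U$ and $v_\perp$. Hence, for $x\in U^\perp$,

$$\mathbb Er=\frac knv_\perp,\qquad \mathbb E\langle r,x\rangle^2=\frac{k}{n^2}\big(\rho^2\|x\|^2+(k+1)\langle v_\perp,x\rangle^2\big). \tag{2}$$

Gaussian hypercontractivity [16] gives $\|P\|_4\le3\|P\|_2$ for polynomials of degree at most two. By the triangle inequality in $L^2$, every nonnegative quadratic form $Z$ in $r$ therefore satisfies

$$\mathbb EZ^2\le81(\mathbb EZ)^2. \tag{3}$$

### A.2 Inverse moments of the private variable

Given $X$, let $K$ be Poisson with mean $X\xi/2$. Put $J=d+2K$ and $\tau=\rho^2/X$. Then $\|w\|^2$ has the law of $\tau\chi_J^2$, and

$$\begin{aligned}
\mathbb E[wf(\|w\|^2)]&=\mathbb E[f(\tau\chi^2_{J+2})]\,p,\\
\mathbb E[ww^\top f(\|w\|^2)]&=\mathbb E[\tau f(\tau\chi^2_{J+2})]\,I+\mathbb E[f(\tau\chi^2_{J+4})]\,pp^\top .
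\end{aligned}\tag{4}$$

These classical identities [13] follow, for fixed $\tau$, by differentiating the Poisson series of $e^{\|p\|^2/2\tau}\,\mathbb Ef(\|w\|^2)$ in $p$.

Weighting the law of $X$ by $X^i$ turns it into $\chi^2_{k+1+2i}$. Increasing and decreasing functions are negatively correlated. So, for nonincreasing $\phi\ge0$ and $0<\theta\le1$,

$$\mathbb E[X^{i+\theta}\phi(X)]\le(k+1+2i)^\theta\,\mathbb E[X^i\phi(X)]. \tag{5}$$

**Lemma 2.** *Let $d\ge3$. There are positive numbers $\psi,\alpha,\eta$ such that*

$$\mathbb E\frac{w}{\|w\|^2}=\psi p,\qquad \mathbb E\frac{ww^\top}{\|w\|^4}=\alpha I+\eta pp^\top,$$

*and the following hold.*

(a) $\psi=(d-2)\alpha+\eta\|p\|^2$, $\ \psi\|p\|^2\le1$, $\ \psi\rho^2\le(k+1)/d$, *and* $\eta\rho^2\le4k\alpha$.

(b) *With $H=d\rho^2+4k\|p\|^2$, we have $\psi\ge k/H$ and $\alpha\ge k\rho^2/H^2$.*

(c) *$\rho^2\alpha=a(\xi)$, where $a(0)=\frac{k+1}{d(d-2)}$ and $0\le-(1+\xi)a'(\xi)\le6k\,a(\xi)$.*

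(d) *Let $\theta=1$ if $d\ge5$, and $\theta=1/4$ otherwise. Then*

$$\mathbb E\frac{ww^\top}{\|w\|^{4+2\theta}}\preceq C\Big(\frac{k}{d\rho^2}\Big)^\theta(\alpha I+\eta pp^\top).$$

*Proof.* By (4),

$$\psi=\mathbb E\frac1{\tau J},\qquad \alpha=\mathbb E\frac1{\tau J(J-2)},\qquad \eta=\mathbb E\frac1{\tau^2J(J+2)} .$$

(a) The Poisson identity $X\xi\,\mathbb E[f(K)\mid X]=\mathbb E[2Kf(K-1)\mid X]$ gives

$$\eta\|p\|^2=\mathbb E\frac{2K}{\tau J(J-2)},\qquad \psi\|p\|^2=\mathbb E\frac{2K}{J-2}.$$

These yield the first two claims. The third uses $J\ge d$. The fourth follows from (5) with $i=\theta=1$, since $k+3\le4k$.

(b) Under the law weighted by $X$, the mean of $J$ is $d+(k+3)\xi$. Apply Jensen's inequality to $1/J$ and $1/J^2$.

(c) We have $a(\xi)=\mathbb E[X\phi(X\xi)]$, where $\phi(\lambda)$ is the mean of $f(K)=1/(J(J-2))$ for $K$ Poisson with mean $\lambda/2$. Then

$$-\phi'=\tfrac12\mathbb E[f(K)-f(K+1)]\in[0,\phi/2],\qquad -\lambda\phi'=\mathbb E\Big[\frac{4Kf(K)}{d+2K-4};\,K\ge1\Big]\le4\phi .$$

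With (5), these give $0\le-a'\le2ka$ and $-\xi a'\le4a$.

(d) For $j\ge d+2$, the formula for chi-square moments gives $\mathbb E(\chi_j^2)^{-2-\theta}\le Cd^{-\theta}\,\mathbb E(\chi^2_j)^{-2}$. Insert this in (4), and use (5) with $i=1,2$ for the extra factor $\tau^{-\theta}$. ∎

### A.3 Averaging over clients

Expectations now include $\sigma$. Put $b_i=\mathbb E[\alpha\zeta_i^2]$ and $\bar b=\frac1d\sum b_i$, so that $\mathbb E[\alpha\rho^2]=d\bar b$. Also put $\mathcal N_i=d\bar b+kb_i$.

**Lemma 3.** *Let $d\ge3$.*

(a) *If $q_i\le q_j$, then $b_i\ge b_j$.*

(b) *$b_i\ge(1-C_0kq_i)\bar b$ for an absolute constant $C_0\ge8$.*

(c) *$\mathbb E[\psi\sigma_i^2]\ge\frac{ck}{d(k+\operatorname{err}(U))}$. If $q_i\le1/2$, then also $\mathcal N_i\ge c/d^2$.*

*Proof.* (a) If $s_j=0$, then $b_j=0$. Otherwise write $b_i-b_j=\mathbb E[a(\xi)(\zeta_i^2-\zeta_j^2)/\rho^2]$, and pair the outcomes obtained by exchanging $\zeta_i$ and $\zeta_j$. The exchange preserves $\rho$. The outcome with $\zeta_i^2\ge\zeta_j^2$ has the smaller $\|\sigma\|$. It therefore has the larger density, the smaller $\xi$, and the larger $a(\xi)$. So each pair contributes a nonnegative amount.

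(b) We may assume $q_i\le1/8$. Let $q_j$ be minimal, so that $b_j\ge\bar b$. Exchanging $\sigma_i$ and $\sigma_j$ preserves the law of $\sigma$ and changes $\rho^2$ by at most $q_i(\sigma_i^2+\sigma_j^2)\le2q_i\rho^2$. Thus $\log\rho^2$ and $\log(1+\xi)$ change by at most $Cq_i$. By Lemma 2(c), $\log\alpha$ changes by at most $Ckq_i$. Hence $b_i\ge(1-q_i)e^{-Ckq_i}b_j$.

(c) By Markov's inequality, the event

$$\sigma_i^2\ge1,\qquad \|\sigma\|^2\le10d,\qquad \rho^2\le10\operatorname{err}(U)$$

has probability at least $0.1$. On it, $H\le d(\rho^2+40k)$, so Lemma 2(b) gives the first claim. If $q_i\le1/2$, then on this event $\rho^2\ge\zeta_i^2\ge1/2$, and

$$\alpha(\rho^2+k\zeta_i^2)\ge\frac{k\rho^2(\rho^2+k/2)}{d^2(\rho^2+40k)^2}\ge\frac c{d^2}.\qquad∎$$

## B Proof of Theorem 1

### B.1 The potential

For $\delta>0$, define

$$R_i=\frac1{q_i+\delta},\quad \omega_i=q_iR_i^2,\quad \mu_i=\delta R_i^2,\quad V=\sum_i\Big(R_i-\frac1{1+\delta}\Big)=\frac1{1+\delta}\sum_is_i^2R_i .$$

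Note that $R_i=\omega_i+\mu_i$. Write $\|x\|_\omega^2=\sum\omega_ix_i^2$, and similarly for $R$ and $\mu$. With $\hat w=w/\|w\|$, $y=\gamma r/\|w\|$ and $\bar y=U^{*\top}y$, put

$$\ell=\sum R_ic_i\hat w_i\bar y_i,\qquad L=\sum R_i^2c_i\hat w_i\bar y_i,\qquad \beta=\delta\|\hat w\|_R^2\big(\|y\|^2+\|\bar y\|_R^2\big),$$

$$M=\|\hat w\|_\omega^2\big(\|y\|^2+\|\bar y\|_\omega^2\big)-\|\hat w\|_\mu^2\|\bar y\|_\mu^2,\qquad D=(1+\ell)^2+\beta .$$

**Lemma 4.** *One step multiplies $\prod_i(q_i+\delta)$ by $D/(1+\|y\|^2)$. Moreover,*

$$V^+-V=\frac{M-2(1+\ell)L}{D}\le M-2L+\frac C\delta\Big(\ell^2+\delta^2L^2+\beta\min\{1,\beta\}\Big). \tag{6}$$

*Proof.* Let $S=\delta I+U^*U^{*\top}$. Then $R=\operatorname{diag}(R_i)=(U^\top SU)^{-1}$. Hence $\sum R_i$ is the sum of the squared Euclidean norms of any $S$-orthonormal basis of $\operatorname{span}U$.

The new subspace is spanned by $U+y\hat w^\top$. It shares $W=\{Ux:x\perp\hat w\}$ with the old one. Put

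$$g=\|\hat w\|_R^2,\quad \nu=UR\hat w,\quad y'=y-\sum R_ic_i\bar y_iu_i,\quad \nu^+=(1+\ell)\nu+gy' .$$

The vector $\nu$ is $S$-orthogonal to $W$, and $y'$ is $S$-orthogonal to $U$. Also, $\nu^+$ differs from $(U+y\hat w^\top)R\hat w$ by an element of $W$. So $\nu$ and $\nu^+$ span the $S$-orthogonal complements of $W$ in the two subspaces.

Direct computation gives

$$\nu^\top S\nu=g,\quad \nu^{+\top}S\nu^+=gD,\quad \|\nu\|^2=\|\hat w\|_\mu^2/\delta,\quad \langle\nu,y'\rangle=-L,\quad \|y'\|^2=\|y\|^2+\|\bar y\|^2_\omega .$$

Replacing $U$ by $U+y\hat w^\top$ thus multiplies the $S$-Gram determinant by $D$. It multiplies the Euclidean Gram determinant by $1+\|y\|^2$. This proves the first claim. Expanding

$$V^+-V=\frac{\|\nu^+\|^2}{gD}-\frac{\|\nu\|^2}{g}$$

gives the equality in (6). Both fractions lie in $[0,1/\delta]$, and $\delta|M|\le\beta$.

Let $E=\delta(V^+-V-M+2L)$. If $|\ell|\le1/2$, then $D\ge1/4$ and

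$$E\le C(\delta|L|+\beta)\min\{1,|\ell|+\beta\}.$$

If $|\ell|>1/2$, then $E\le1+2\delta|L|+\beta$. In both cases, treating $\beta\le1$ and $\beta>1$ separately gives (6). ∎

### B.2 Averaged cocoercivity

Call $j$ *dormant* if $q_j<\delta$, and let $\mathcal D$ be the set of dormant indices. Define

$$\mathcal G=\mathbb E\big[\psi\|\zeta\|_\omega^2\big],\qquad \mathcal L=\mathbb E\frac{\rho^2\|w\|_\omega^2}{\|w\|^4},\qquad \mathcal N=\sum_{j\in\mathcal D}\mathcal N_j .$$

They measure the progress of a step, its squared size, and the noise that reaches dormant directions.

**Lemma 5.** *If $\delta\le q_*:=\kappa/(4C_0k)$, then*

$$\Big(1-\frac\kappa4\Big)\frac{d-2}{d}\,\mathcal L\le\mathcal G+\frac{Cd}{\kappa}\,\mathcal N .$$

*Proof.* By Lemma 2,

$$\mathcal L=d\bar b\sum\omega_i+\mathbb E\big[\eta\rho^2\|p\|_\omega^2\big],\qquad \mathcal G=(d-2)\sum\omega_ib_i+\mathbb E\big[\eta\|p\|^2\|\zeta\|_\omega^2\big].$$

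*First terms.* The function $\omega(q)=q/(q+\delta)^2$ decreases on $[\delta,1]$. Let $\omega_i^\circ=\omega(\max\{q_i,q_*\})$ and $b_i'=b_i-(1-\kappa/4)\bar b$. Lemma 3(a) and Chebyshev's sum inequality give $\sum\omega_i^\circ b_i'\ge0$.

If $\omega_i\ne\omega_i^\circ$, then $q_i<q_*$, so $b_i'\ge0$ by Lemma 3(b). Also $\omega_i\ge\omega_i^\circ$ unless $i$ is dormant. Since $\omega(q_*)\le1/q_*$, we obtain

$$\Big(1-\frac\kappa4\Big)\bar b\sum\omega_i\le\sum\omega_ib_i+\frac1{q_*}\sum_{j\in\mathcal D}b_j\le\sum\omega_ib_i+\frac C\kappa\mathcal N .$$

*Second terms.* We have

$$\rho^2\|p\|_\omega^2-\|p\|^2\|\zeta\|_\omega^2=\sum_{(i,j):\,q_j<q_i}(\omega_i-\omega_j)(q_i-q_j)\sigma_i^2\sigma_j^2\le\|\sigma\|^2\sum_{j\in\mathcal D}\sigma_j^2 .$$

Indeed, a coefficient is nonpositive unless $j$ is dormant, and it never exceeds $\omega_iq_i\le1$.

Applying Lemma 2(a) in the cases $\|p\|\le\rho$ and $\|p\|>\rho$ gives $\eta\|\sigma\|^2\le8k\alpha+4/\|\sigma\|^2$. For dormant $j$, Lemma 3(c) then yields

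$$\mathbb E[\eta\|\sigma\|^2\sigma_j^2]\le16kb_j+4/d\le Cd\,\mathcal N_j .$$

Multiply the first comparison by $d-2$ and add the second. ∎

### B.3 The drift

Set $\delta=\Lambda m/n$ and $\epsilon_0=(m^2/n)^{1/4}$. We will choose $\Lambda\ge3$ depending on $\kappa$, and then $C_\kappa$ large. In particular, we may assume $\delta\le q_*$ and $m\delta\le1$. We now take expectations in (6).

*Main terms.* By independence and (2), $\mathbb EL=\gamma\frac kn\mathcal G$. For $Z=\|r\|^2+\|U^{*\top}r\|_R^2$, (2) also gives

$$\mathbb E[Z\mid\sigma]\le\frac kn\rho^2\Big(1+\frac mn+\frac{m+1}{n\delta}\Big)\le\frac kn\rho^2\Big(1+\frac3\Lambda\Big). \tag{7}$$

For dormant $i,j$ we have $\mu_i,\mu_j\ge1/(4\delta)$ and $\mathbb E[\hat w_i^2\bar y_j^2]\ge\gamma^2k\mathcal N_j/(2n^2)$. Therefore

$$\mathbb EM\le\gamma^2\frac kn\Big[\Big(1+\frac3\Lambda\Big)\mathcal L-\frac{|\mathcal D|\,\mathcal N}{32n\delta^2}\Big].$$

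*Quadratic errors.* Both $\ell$ and $\delta L$ have the form $\gamma\langle r,x\rangle/\|w\|$, where $x\in U^\perp$ depends on $w$ and $\|x\|\le\|\hat w\|_\omega$. By (2),

$$\frac1\delta\,\mathbb E[\ell^2+\delta^2L^2]\le\frac C\Lambda\,\gamma^2\frac kn\,\mathcal L .$$

*Large steps.* With $\theta$ from Lemma 2(d),

$$\beta\min\{1,\beta\}\le\beta^{1+\theta}\le\gamma^{2+2\theta}\,\frac{\delta\|w\|_R^2}{\|w\|^{4+2\theta}}\,Z^{1+\theta}.$$

Given $\sigma$, apply independence, Lemma 2(d), (3) and (7). After averaging over $\sigma$,

$$\mathbb E[\beta\min\{1,\beta\}]\le C\Big(\frac{k^2}{nd}\Big)^\theta\mathbb E\beta\le\frac{C\epsilon_0}{d}\,\mathbb E\beta .$$

By (7),

$$\frac{\mathbb E\beta}\delta\le2\gamma^2\frac kn\sum_i\mathbb E\big[\rho^2R_i(\alpha+\eta p_i^2)\big].$$

Non-dormant indices have $R_i\le2\omega_i$ and contribute at most $2\mathcal L$ to the sum. A dormant $j$ contributes at most $d\bar b/\delta+8kb_j$, by Lemma 2(a). Lemma 3(b) gives $\mathcal N_j\ge m\bar b/2$, so this contribution is at most $Cd\,\mathcal N_j/(m\delta)$.

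*Combining.* Since $1/(m\delta)=\Lambda/(n\delta^2)$,

$$\mathbb EV^+-V\le\frac{\gamma k}{n}\Big[-2\mathcal G+\gamma\Big(1+\frac C\Lambda+C\epsilon_0\Big)\mathcal L-\frac{\gamma\mathcal N}{n\delta^2}\Big(\frac{|\mathcal D|}{32}-C\Lambda\epsilon_0\Big)\Big].$$

Choose $\Lambda$, and then $C_\kappa$, so that $C/\Lambda+C\epsilon_0\le\kappa/4$ and $C\Lambda\epsilon_0\le1/64$. Since $(1-\kappa)\frac{1+\kappa/4}{1-\kappa/4}\le1-\kappa/2$, Lemma 5 gives

$$\gamma(1+\kappa/4)\mathcal L\le(2-\kappa)\mathcal G+C\gamma d\,\mathcal N/\kappa .$$

The last term is absorbed for large $C_\kappa$, because $1/(n\delta^2)\ge C_\kappa d/\Lambda^2$. Thus

$$\mathbb EV^+-V\le-\frac{\gamma k}{n}\Big[\kappa\,\mathcal G+\frac{\gamma|\mathcal D|\,\mathcal N}{128n\delta^2}\Big].$$

Write $V=V'+V''$, where $V''\le|\mathcal D|/\delta$ is the dormant part. Lemma 3(c) gives, for some $c_\kappa>0$,

$$\mathbb EV^+-V\le-c_\kappa\Big[\frac{k^2}{nd(k+\operatorname{err}(U))}V'+\frac{k}{n^2d^2}(V'')^2\Big]. \tag{8}$$

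### B.4 From drift to convergence

Since $V'\le d/\delta\le nd/m$ and $k+\operatorname{err}(U)\le m$, inequality (8) implies

$$\mathbb EV^+\le V-\frac{c_\kappa k}{2n^2d^2}V^2 .$$

So $V_t$ is a nonnegative supermartingale, and Jensen's inequality gives $\mathbb EV_t\le2n^2d^2/(c_\kappa kt)$. Hence $V_t\to0$ almost surely. The same holds for $\operatorname{err}(U_t)\le2V_t$.

For the rate, recall that a nonnegative supermartingale with mean at most $\Theta/40$ ever reaches $\Theta$ with probability at most $1/40$. We use this three times. After any such crossing we declare failure and set the process to zero, which preserves the supermartingale property.

1. After $O_\kappa(nmd^2/k)$ steps, the mean is at most $\Theta_1/40$, where $\Theta_1=1/(4\delta)$.
2. While $V<\Theta_1$, no index is dormant, and (8) contracts the mean by the factor $1-c_\kappa k^2/(ndm)$. After $O_\kappa(ndmk^{-2}\log n)$ further steps, it is at most $1/40$.
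3. While $V<1$, we have $\operatorname{err}\le2$, and the factor improves to $1-c_\kappa k/(3nd)$. After $O_\kappa(\frac{nd}k\log\frac2\varepsilon)$ further steps, the mean is at most $\varepsilon/80$.

The three levels are $\Theta_1$, $1$ and $\varepsilon/2$. With probability at least $1-3/40$ there is no failure, and the error stays below $\varepsilon$. ∎

## C Proof of Theorem 2

Constants now depend on $m$ and $d$. Let $\Xi=\prod c_i\in[0,1]$.

**Lemma 6.** *If $d\ge3$, $\gamma=\gamma^*$ and $n$ is large, then $\mathbb E\,\Xi^+\ge\big(1+c\operatorname{err}(U)/n^2\big)\Xi$.*

*Proof.* Assume $\Xi>0$ and condition on $\sigma$. The matrix determinant lemma gives

$$\frac{\Xi^+}{\Xi}\ge\frac{1+\sum_i\hat w_i\bar y_i/c_i}{\sqrt{1+\|y\|^2}} .$$

Averaging over $z\mapsto-z$ in (1) replaces $r$ in the numerator by $Yv_\perp/n$. Next use (4), the identity $\mathbb Ef(\chi^2_{j+2})=\mathbb E[\chi_j^2f(\chi_j^2)]/j$, and $\sum p_is_i\zeta_i/c_i=\rho^2$. With $u=\gamma XY/n$ and $e=(Y-d-1)/n$, we get

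$$\mathbb E\frac{\Xi^+}{\Xi}\ge\mathbb E\Big[\Big(1+\frac uJ\Big)\Big(1+\frac{\gamma u\|\tilde z\|^2}{n\chi_J^2}\Big)^{-1/2}\Big]\ge\mathbb E\Phi,$$

where

$$\Phi=\Big(1+\frac uJ\Big)\Big(1+\frac{\gamma u(1+e)}{J-2}\Big)^{-1/2}.$$

The second inequality is Jensen's, applied in $z$ and $\chi_J^2$.

Expand $\Phi$ to second order in $1/n$. The remainder has expectation $O(n^{-3})$, uniformly in $\xi$. The first-order term is

$$u\Big(\frac1J-\frac{\gamma^*}{2(J-2)}\Big)=\frac{4Ku}{dJ(J-2)}\ge0 .$$

*Small $\xi$.* When $K=0$, the second-order term is $u^2/(2d^2)-ue/d$. At $\xi=0$, its expectation is

$$\frac{\gamma k(k+1)}{dn^2}\Big[\frac{d-2}{d^2}(k+2)(k+3)+d-(k+1)\Big].$$

The bracket is positive, because its first two terms sum to at least $2(k+2)\sqrt{(d-2)/d}>k+1$. By continuity, there is $\xi_0>0$, independent of $n$, such that $\mathbb E\Phi\ge1+c/n^2$ for $\xi\le\xi_0$.

*Large $\xi$.* From $(1+x)^{-1/2}\ge1-x/2$ and (5),

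$$\mathbb E\Phi-1\ge\frac cn\,\mathbb E[X/J;\,K\ge1]-\frac C{n^2}\,\mathbb E[X/J].$$

A direct computation gives $\mathbb E[X;K=1]/\mathbb E[X;K=0]=\frac{(k+3)\xi}{2(1+\xi)}$. So for $\xi\ge\xi_0$, the first expectation above is at least a constant times the second. By Lemma 2(b), $\mathbb E[X/J]=\rho^2\psi\ge c/(1+\xi)$.

In both cases, $\mathbb E\Phi\ge1+c/(n^2(1+\xi))$. Finally, the mean of $1/(1+\xi)=\rho^2/\|\sigma\|^2$ is $\operatorname{err}(U)/d$. ∎

*Leaving degenerate states.* Use Lemma 4 with $\delta=n^{-3}$, and suppose $q_j<\delta$. With probability at least $c$, uniformly in $U$,

$$1\le|\sigma_j|\le\|\sigma\|\le C,\qquad 1\le|w_j|\le\|w\|\le C,\qquad |\langle r,e_j\rangle|\ge c/n,\qquad \|r\|\le1/2 .$$

To see this, condition on the first event, which gives $\rho\in[1/2,C]$. The condition on $w$ has probability bounded below by Lemma 1. The two conditions on the independent vector $r$ follow from (2), (3), and the Paley–Zygmund and Markov inequalities.

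On this event $\|y\|\le1$ and $D\ge\beta\ge\hat w_j^2\bar y_j^2/(4\delta)\ge cn$. So $\prod(q_i+\delta)$ grows by a factor of at least $cn$. This product lies in $[n^{-3d},2^d]$, so such growth cannot occur $3d+1$ times in a row. From any state, with probability at least $c$, we therefore reach a state with $\Xi\ge n^{-3d/2}$ within $3d+1$ steps.

*Reaching the solution.* Start from such a state, and put $h=c\varepsilon/n^2$. By Lemma 6, the process $(1+h)^{-t}\Xi_t$ stopped at $\tau_\varepsilon$ is a submartingale. Hence

$$n^{-3d/2}\le\mathbb P(\tau_\varepsilon\le T)+(1+h)^{-T}.$$

Take $T=Cn^2\varepsilon^{-1}\log n$. From every state, a block of $T+3d+1$ steps then succeeds with probability at least $cn^{-3d/2}$. The Markov property gives the theorem. ∎

## D Proof of Theorem 3

Let $Q=\sum q_i$, $a=U^{*\top}U\hat w$ and $h=U^{*\top}r/\|r\|$. If $\varphi$ is the rotation angle, then

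$$Q^+-Q=\|a\cos\varphi+h\sin\varphi\|^2-\|a\|^2\le\|h\|^2. \tag{9}$$

*Upward jumps are small.* Project (1) onto $\operatorname{span}\{e_i\}$. This shows that $\|h\|^2$ is bounded by a $\mathrm{Beta}(\frac{m-1}2,\frac{n-2d}2)$ variable. For $B\sim\mathrm{Beta}(a_1,a_2)$, comparing moments gives $\mathbb Ee^{sB}\le(1-s/(a_1+a_2))^{-a_1}$ for $0\le s<a_1+a_2$. So, for large $n$,

$$\mathbb E\,e^{n\|h\|^2/8}\le2^m. \tag{10}$$

*The limiting increment.* Put $g=U^{*\top}\tilde z$ and $u=\gamma\rho\sqrt Y/\|w\|$. For $Q<1$, the law of $(a,g,u)$ depends continuously on $q=(q_i)$ and does not depend on $n$. Also $\|\tilde z\|^2/n\to1$ in probability. If $n\to\infty$ and the states converge to $q$, then (9) shows that $n(Q^+-Q)$ converges in law to

$$Z_q=2u\langle a,g\rangle-u^2\|a\|^2 .$$

We claim that $\mathbb EZ_q<0$ whenever $Q$ is positive and sufficiently small.

If $d\le2$, use $Z_q\le2\|g\|^2-u^2\|a\|^2/2$. Given $\sigma$, the density of $w$ is continuous and positive at zero. Therefore

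$$\mathbb E[u^2\|a\|^2]=\gamma^2k\,\mathbb E\frac{\rho^2\sum q_iw_i^2}{\|w\|^4}=\infty,$$

and $\mathbb EZ_q=-\infty$.

If $d\ge3$, then (2) and Lemma 2 give

$$\mathbb EZ_q\le\gamma k\Big(2\sum_iq_i\,\mathbb E[\psi\zeta_i^2]-\gamma Q\,\mathbb E[\rho^2\alpha]\Big).$$

We have $\xi\le Q/(1-Q)$ and $\mathbb E[\zeta_i^2/\rho^2]\le1/(d(1-Q))$. By Lemma 2(a) and (c), as $Q\to0$,

$$\mathbb EZ_q\le\gamma k(k+1)\,Q\Big(\frac2{d^2}-\frac{\gamma}{d(d-2)}+o(1)\Big).$$

This is negative because $\gamma>\gamma^*$, which proves the claim.

*A barrier.* Choose $x>0$ with $3x<\min\{x_0,1\}$ such that the claim holds on the compact set $\mathcal W=\{q:x\le Q\le3x\}$. There are $K_0,c'>0$ such that, for all large $n$ and all $q\in\mathcal W$,

$$\mathbb E\max\{n(Q^+-Q),-K_0\}\le-c'. \tag{11}$$

Otherwise, there would be $n_j\to\infty$ and states converging to some $q\in\mathcal W$ with $\mathbb E\max\{n_j(Q^+-Q),-j\}>-1/j$. By (9) and (10), the truncations at any fixed level are uniformly integrable. Hence $\mathbb E\max\{Z_q,-K_0\}\ge0$ for every $K_0$. Letting $K_0\to\infty$ contradicts the claim.

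The truncated variable in (11) is bounded below and has a uniformly bounded exponential moment. A second-order expansion thus gives a fixed $\lambda\in(0,1/8]$ such that

$$\mathbb Ee^{\lambda n(Q^+-Q)}\le1\qquad\text{on }\mathcal W .$$

When $Q<x$, (9) and (10) give $\mathbb Ee^{\lambda nQ^+}\le2^me^{\lambda nx}$.

Let $\tau$ be the first time that $Q_t>3x$. If $Q_0\le x$, the last two bounds imply

$$\mathbb Ee^{\lambda nQ_{t\wedge\tau}}\le(t+1)2^me^{\lambda nx},\qquad\text{so}\qquad \mathbb P(\tau\le t)\le(t+1)2^me^{-2\lambda nx}.$$

For uniformly random $U_0$, the variable $Q_0$ is a sum of $d$ variables with law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. The Beta estimate above and a union bound show that $\mathbb P(Q_0>x)$ is exponentially small in $n$. Taking $t=\lfloor e^{cn}\rfloor$ with $c$ small enough completes the proof. ∎
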